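# Almost all Boolean functions have minimal Landauer loss Θ(n³) in serial-reinitialized circuits of bounded fan-in

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wolpert and Kolchinsky split the entropy flow of a serial-reinitialized circuit into the Landauer cost of the function it computes and three non-negative terms. One of these, the Landauer loss, cannot be removed by better hardware. We ask how far it can be reduced by a better choice of circuit, for deterministic gates with one output bit and any fan-out. We show that for every distribution on $n$ input bits, Landauer cost plus Landauer loss is at least $c\varepsilon[\ln(1+s_\varepsilon)-C\ln(2n/\varepsilon)]_+^3$. Here $c,C$ are absolute constants, and $s_\varepsilon$ is the number of gates of the same kind needed to compute the function with error probability $\varepsilon$. Conversely, every function from $n$ bits to one bit has a circuit of two-input gates, with fixed priors, whose Landauer cost, Landauer loss and mismatch cost total $O(n^3)$ on every input distribution. So for uniform inputs and bounded fan-in, the minimal Landauer loss of almost every such function is $\Theta(n^3)$. The same order holds for the address decoder, which is logically reversible.

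## I. Introduction

Physics and computer science assign very different costs to a typical Boolean function of $n$ uniformly random bits. The Landauer bound asks only for heat proportional to the drop in entropy from input to output, which is at most $n\ln 2$ [1]. Shannon's counting argument shows that a circuit for the same function needs exponentially many gates [2].

Wolpert and Kolchinsky [3] brought these viewpoints together. They studied serial-reinitialized (SR) circuits, in which the gates run one at a time and each gate resets its own input wires. Their main theorem writes the entropy flow (EF) of such a circuit as

$$
\mathcal Q=\mathcal L+\mathcal L^{\rm loss}+\mathcal M+\mathcal R. \tag{1}
$$

The first term is the Landauer cost of the function. The other three are non-negative and make up the entropy production (EP). The mismatch cost $\mathcal M$ and the residual EP $\mathcal R$ depend on the hardware. The Landauer loss $\mathcal L^{\rm loss}$ depends only on the logical circuit and the input distribution.

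Equation (1) describes a circuit that has already been chosen. If only the function is given, it yields just $\mathcal Q\ge\mathcal L+\mathcal M+\mathcal R$. Ref. [3] poses the problems of minimizing the loss over circuits and of finding how thermodynamic costs scale with $n$. Two effects compete in these problems:

I) A bit sent to several gates is erased several times. This can make the loss arbitrarily large [3].

II) A gate whose inputs are nearly predictable from its output erases almost nothing. So a large circuit need not have a large loss.

We find where these effects balance. Throughout, circuits have no loops, and **gates are deterministic and output one bit**. Fan-out is unrestricted, and so is fan-in unless we say otherwise.

### A. Contributions

**1)** We bound the probability that an input triggers a rare event anywhere in a circuit, in terms of the circuit's minimal EF. The bound does not involve size, depth or fan-in (Theorem 1).

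**2)** Our main result strengthens the bound given by Eq. (1) to one that reflects the complexity of the function and holds for every wiring diagram. It is cubic in the logarithm of the approximate circuit complexity, after an $O(\ln n)$ correction at fixed error probability (Theorem 2).

**3)** For every function with one output bit, we construct a circuit and gate priors with $\mathcal L+\mathcal L^{\rm loss}+\mathcal M=O(n^3)$ on all input distributions (Theorem 3).

**4)** For uniform inputs, we deduce that the minimal Landauer loss of almost every such function is $\Theta(n^3)$. This holds for two-input gates. It remains true if we add all gates of fan-in up to $0.99n$ and all threshold and parity gates (Corollary 4). The address decoder is an explicit multi-output function with the same minimal loss (Corollary 5).

### B. Roadmap

Section II reviews SR circuits and Eq. (1). Section III states the bound on rare events, and Section IV applies it to thermodynamic costs. Section V compares our results with earlier work, and Section VI describes their limits. The longer proofs are in the appendices.

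## II. Background

### A. General notation

We write $S$ for Shannon entropy, $h$ for the binary entropy function and $D$ for KL divergence, all in nats. We set $[z]_+=\max(z,0)$. The notation $a\lesssim b$ means $a\le Cb$ for an absolute constant $C$.

### B. Circuit theory

A **Boolean circuit** is a finite directed acyclic graph with $n$ input nodes, each holding one bit. Every other node $g$ is a gate, whose bit $X_g$ is a function of the bits $X_{\mathrm{pa}(g)}$ of its parents. The gates without children are the outputs. The input distribution $p$ on $\{0,1\}^n$ is arbitrary.

Fix a family $\mathcal G$ of allowed gates. We write $s_\varepsilon(f,p)$ for the least number of gates from $\mathcal G$ in a circuit that agrees with $f$ with probability at least $1-\varepsilon$ under $p$. Constants, copies and negations are free in this count.

### C. Serial-reinitialized circuits

In an SR implementation every edge is a wire with its own register. A wire copies the bit of its source, and the last wire to read a source resets it. A gate computes its bit from its input wires and resets those wires. The steps run in topological order [3, Sec. V and App. C].

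Each step is a *solitary process*. This means that it leaves the other registers fixed, that its EF depends only on the distribution of its own registers, and that this EF is at least the drop in their entropy.

We use Theorem 1 of [3] in the following form. Suppose a solitary process implements a map $P$ with finite EF on a set $\mathcal Z$ of initial states. Then there is a **prior** $q$ on $\mathcal Z$ such that the EF on any distribution $r$ over $\mathcal Z$ equals

$$
[S(r)-S(Pr)]+[D(r\|q)-D(Pr\|Pq)]
$$

plus a non-negative residual term that is linear in $r$.

Apply this to every step, taking $\mathcal Z$ to be the states that can occur at the start of that step. Wires act injectively on $\mathcal Z$, so both brackets vanish for them. The second brackets sum to $\mathcal M\ge0$, and the residual terms sum to $\mathcal R\ge0$. The first brackets sum to the **circuit Landauer cost**

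$$
K=\sum_g K_g,\qquad K_g=S(X_{\mathrm{pa}(g)})-S(X_g). \tag{2}
$$

If the circuit computes $f$, put $\mathcal L=S(X)-S(f(X))$ with $X\sim p$, and $\mathcal L^{\rm loss}=K-\mathcal L$. This gives Eq. (1). Ref. [3] states it for fan-out one (Theorems 2 and 3 there), but the summation is the same for any fan-out. As explained in [3], $\mathcal M$ and $\mathcal R$ can be made arbitrarily small by quasistatic gates with suitable priors, so $K$ is the minimal EF of the circuit.

## III. Rare events in a circuit

All sets of inputs in this section are subsets of the support of $p$.

For a node $v$, let $A_v$ be the set of inputs on which $v$ takes its less likely value, with ties broken arbitrarily. Let $a_v=p(A_v)\le 1/2$.

For a gate $g$, a **cell** is a nonempty set of inputs specified by a value of $X_{\mathrm{pa}(g)}$. For each output value that occurs, choose one most likely cell with that output and call it **principal**. Let $E_g$ be the union of the other cells, and let $e_g=p(E_g)$.

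Outside $E_g$ the gate is trivial. If there is one principal cell, $g$ is constant. If there are two, they differ in some parent, and outside $E_g$ the gate equals that parent or its negation.

For a cell $\Gamma$, let $\bar\Gamma$ be the set of all inputs that give $g$ the same output as $\Gamma$. Then

$$
K_g=\sum_{\Gamma}p(\Gamma)\ln\frac{p(\bar\Gamma)}{p(\Gamma)}\ \ge\ e_g\ln 2, \tag{3}
$$

since every term is non-negative and a non-principal cell has $p(\Gamma)\le p(\bar\Gamma)/2$.

Equation (3) leaves open the possibility that a cheap circuit covers all inputs with a great many tiny sets $E_g$. The next theorem gives the price of doing so.

**Theorem 1.** *There is an absolute constant $C_0\ge1$ such that for every Boolean circuit, every input distribution $p$ and every integer $J\ge4$, each of the probabilities*

$$
\text{(a)}\quad p\Big(\bigcup_{v:\ a_v\le 2^{-4J}}A_v\Big),\qquad\qquad \text{(b)}\quad p\Big(\bigcup_{g:\ e_g\le 2^{-20J}}E_g\Big)
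$$

*is at most $C_0\,(K/J^3+n2^{-J})$.*

The proof is in Appendix A. The three factors of $J$ have separate origins. Reaching such rare events means passing through about $J$ dyadic scales of probability. About $J$ bits per input must be carried across each scale. Each carried bit costs about $J$, because erasing an event of probability $\theta$ costs $\ln(1/\theta)$ per occurrence.

## IV. Thermodynamic costs of Boolean functions

### A. A bound that holds for every wiring diagram

**Theorem 2.** *There are absolute constants $c,C>0$ with the following property. Let a Boolean circuit with gates from $\mathcal G$ compute $f$, let $p$ be any input distribution, and let $0<\varepsilon<1$. Then*

$$
\mathcal L+\mathcal L^{\rm loss}\ \ge\ \mathcal B:=c\,\varepsilon\Big[\ln\big(1+s_\varepsilon(f,p)\big)-C\ln\frac{2n}{\varepsilon}\Big]_+^3 .
$$

*Hence every SR implementation of the circuit has $\mathcal Q\ge\max\{\mathcal L,\mathcal B\}+\mathcal M+\mathcal R$.*

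*Proof.* Take $J=4+\lceil(2C_0K/\varepsilon)^{1/3}+\log_2(2C_0n/\varepsilon)\rceil$. Then the union in Theorem 1(b) has probability at most $\varepsilon$.

Replace each gate with $e_g\le2^{-20J}$ by the constant, parent or negated parent that it equals outside $E_g$. By induction in topological order, no node changes its value on an input outside that union. By Eq. (3), at most $2K\,2^{20J}\le J^32^{20J}$ gates remain. Therefore

$$
\ln(1+s_\varepsilon(f,p))\lesssim J\lesssim (K/\varepsilon)^{1/3}+\ln(2n/\varepsilon).
$$

Rearranging gives $K\ge\mathcal B$. The last claim follows from Eq. (1). ∎

### B. A matching construction

The **address decoder** maps $x\in\{0,1\}^n$ to the $2^n$ bits $\mathbf 1[x=w]$, $w\in\{0,1\}^n$. Any one-bit function is an OR of some of these bits.

**Example 1.** For a string $w$ of length $t$, let $y_w$ indicate that $x$ begins with $w$. The usual decoder computes $y_{w1}=y_w\wedge x_{t+1}$ and $y_{w0}=y_w\wedge\neg x_{t+1}$. For uniform inputs and $t\ge1$, each such AND gate has

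$$
K_g=h(2^{-t})+\ln2-h(2^{-t-1})\ge\ln2 .
$$

So $K$ is exponential in $n$, even though only $O(n)$ gates output 1 on any input.

This cost comes from sending every input bit to every branch of the tree. We avoid it by sending the unread bits down the selected branch only, an idea taken from the bucket-brigade memory of [4].

**Theorem 3.** *Every $f:\{0,1\}^n\to\{0,1\}^r$ has a circuit of NOT gates and two-input AND and OR gates with the following property. If each gate's prior is the distribution of its parents under uniform inputs, then for every input distribution $p$,*

$$
\mathcal L+\mathcal L^{\rm loss}+\mathcal M\ \le\ \frac{\ln2}{3}\,n^3+O(n^2)+rn\ln2 .
$$

*For the address decoder the last term can be omitted.*

The proof is in Appendix B. Since $p$ may be a point mass, the bound also holds for the worst single input.

### C. The minimal Landauer loss

**Corollary 4.** *Fix $0<\beta<1$. Let $\mathcal G$ contain NOT and two-input AND and OR. Suppose each member of $\mathcal G$ has fan-in at most $(1-\beta)n$, or is a threshold or parity function. For uniform inputs and all large $n$, all but a fraction $e^{-2^n/20}$ of the functions $f:\{0,1\}^n\to\{0,1\}$ satisfy*

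$$
c'\beta^3n^3\ \le\ \min\mathcal L^{\rm loss}\ \le\ \frac{\ln2}{3}\,n^3+O(n^2).
$$

*The minimum is over circuits with gates from $\mathcal G$ that compute $f$, and $c'>0$ is absolute. The lower bound also holds for circuits that agree with $f$ on only three quarters of the inputs.*

The proof is in Appendix C. Some restriction on $\mathcal G$ is needed, since a single gate computing $f$ has no loss. For the decoder no restriction is needed.

**Corollary 5.** *For uniform inputs the address decoder has $\mathcal L=0$, and its minimal Landauer loss over all Boolean circuits, of any fan-in, is $\Theta(n^3)$.*

*Proof.* The decoder is injective, so $\mathcal L=0$. Its outputs have $a_v=2^{-n}$, and their sets $A_v$ cover all inputs. Theorem 1(a) with $J=\lfloor n/4\rfloor$ gives $n^3\lesssim K$ for large $n$. Theorem 3 gives the upper bound. ∎

## V. Related work

The model, Eq. (1) and the optimization problem come from Wolpert and Kolchinsky [3]. They show that the loss is at most $n\ln2$ at fan-out one, and that useless gates can make it arbitrarily large at higher fan-out. Corollary 4 shows that a loss far above $n\ln 2$ is typically unavoidable, and identifies its order. The loss of a single step is closely related to the modularity dissipation of Boyd, Mandal and Crutchfield [5].

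The closest recent work is by Condon, Doty, Kornerup, Soloveichik and Wolpert [6]. They determine the complexity of tuning the gates of a given circuit, and they prove tight EP bounds for particular AND circuits and sorting networks. They also construct a sorting circuit with zero EP. Their model admits gates with several outputs, which our lower bounds do not cover. Their bounds for AND trees and Batcher's network concern fixed circuit families, whereas ours range over all Boolean circuits for a function.

Mismatch cost originates in [7] and has been extended to quantum and infinite-dimensional systems [8, 9]. Yadav, Yousef and Wolpert use it to bound the EP of a given Boolean circuit in terms of its priors [10]. Yousef, Ansbacher and Wolpert find the priors that minimize worst-case mismatch cost [11]. Our lower bounds survive when every prior is matched perfectly. We know of no earlier superlinear lower bound on the Landauer loss that holds over all wirings.

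The energy complexity of a circuit, studied since Vaintsvaig and Kasim-Zade, counts the gates that output 1. A decoder followed by an OR tree makes it $O(n)$ for every function; see Dinesh, Otiv and Sarma [12], who build on Lozhkin and Shupletsov. Theorem 3 uses the same two-stage layout. Example 1 shows why it needs a different decoder.

## VI. Discussion and future work

For a typical function of uniform bits, the Landauer cost is only a fraction $\Theta(n^{-2})$ of the minimal EF of an SR circuit with bounded fan-in. The rest is EP, even with quasistatic gates and perfect priors.

Our results have three limits. First, Eq. (1) also holds for noisy gates and larger alphabets, and we have not proved lower bounds in those settings. Second, for uniform inputs and one output bit, Theorem 2 exceeds the Landauer cost only when $\ln s_\varepsilon$ is at least of order $n^{1/3}$. It says nothing new about such functions when they have polynomial-size circuits. Third, we have not found the leading constant in Corollary 4, and we do not claim that $(\ln2)/3$ is optimal.

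## Appendix A: Proof of Theorem 1

### Preliminaries

The proof draws many random inputs and asks which rare sets they hit. Lemma 1 shows that the answer has large entropy. We then encode the answer in a message whose entropy is controlled by $K$.

Let $\nu$ be a finite measure on the inputs, of total mass $|\nu|$, and let $m>0$. A **Poisson sample of intensity $m\nu$** is a list of independent points with law $\nu/|\nu|$, whose length is Poisson with mean $m|\nu|$. Points with equal values count as different sample points. The number $N(B)$ of points in a set $B$ is Poisson with mean $m\nu(B)$. The Mecke formula [13] gives, for non-negative $F$,

$$
\mathbb E\sum_{\text{sample points }\omega\in B}F(\omega,N(B))=m\sum_{x\in B}\nu(x)\,\mathbb E\,F(x,1+N(B)). \tag{A1}
$$

A non-negative integer variable with mean at most $z$ has entropy at most that of the geometric distribution,

$$
\psi(z)=(1+z)\ln(1+z)-z\ln z .
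$$

We use the bounds $\psi(z)\lesssim z^{3/4}$ and $\psi(z)\le1+\ln(1+z)$.

For a gate $g$, put $U_g=\bigcup_{u\in\mathrm{pa}(g)}A_u$ and $b_g=p(U_g)$. The gate is constant outside $U_g$, so

$$
b_g<1/2\quad\Longrightarrow\quad A_g\subseteq U_g. \tag{A2}
$$

Fix $J\ge4$ and let $\bar\theta=2^{1-J}$. Define

$$
c_g=[\min(b_g,\bar\theta)-a_g]_+,\qquad \chi(\theta)=\#\{g:\ a_g\le\theta<b_g\}.
$$

### Proofs

**Lemma 1.** *Let $T$ be the union of a family of sets, each of $\nu$-measure at most $\delta$, where $0<\delta\le 1/m$. Let $Y$ be a discrete random variable that determines which of these sets are hit by a Poisson sample of intensity $m\nu$. Then*

$$
S(Y)\ge m\,\nu(T)\Big(\ln\frac1{m\delta}-1\Big).
$$

*Proof.* For each $x\in T$ fix a member $B_x\ni x$ of the family, and put $R=\{x\in T:N(B_x)>0\}$. Then $R$ is a function of $Y$. Moreover $N(R)=N(T)$ and $\mathbb E\,\nu(R)\le m\delta\,\nu(T)$.

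We follow the usual proof of the Donsker–Varadhan inequality. Let $\tau=\ln(1/(m\delta))$. For each fixed set $B$, the variable $F(B)=\tau N(B)-(e^\tau-1)m\nu(B)$ satisfies $\mathbb E\,e^{F(B)}=1$. If $\pi$ is the law of $R$, then

$$
\mathbb E\big[\pi(R)e^{F(R)}\big]\le\sum_B\pi(B)\,\mathbb E\,e^{F(B)}=1 .
$$

Jensen's inequality gives $S(Y)\ge S(R)\ge\mathbb E\,F(R)\ge m\nu(T)(\tau-1)$. ∎

**Lemma 2.** *We have $\sum_gc_g\le3K/J$. Moreover, there is $\rho\in[1,2]$ such that the thresholds $\theta_j=\rho2^{-j}$ satisfy*

$$
\sum_{j=J}^{4J}\theta_j\,\chi(\theta_j)\le6K/J .
$$

*Proof.* We first show that $S(X_{\mathrm{pa}(g)})\ge h(\min(b_g,\bar\theta))$. The indicator of any union of sets $A_u$ with $u\in\mathrm{pa}(g)$ is a function of $X_{\mathrm{pa}(g)}$. If $b_g\le\bar\theta$, use the union $U_g$. Otherwise, add the sets one at a time until the probability first exceeds $\bar\theta$. It is then at most $\bar\theta+1/2\le1-\bar\theta$, so the indicator has entropy at least $h(\bar\theta)$.

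On $(0,\bar\theta]$ we have $h'\ge(J-2)\ln2\ge J/3$. Since $S(X_g)=h(a_g)$ and $K_g\ge0$, it follows that $K_g\ge Jc_g/3$. Finally,

$$
\int_1^2\sum_{j=J}^{4J}2^{-j}\chi(\rho2^{-j})\,d\rho\le\int_0^{\bar\theta}\chi(\theta)\,d\theta=\sum_gc_g .
$$

Choose $\rho$ at which the integrand on the left is at most its average. ∎

Fix these thresholds and put $\delta=\theta_{4J}\ge2^{-4J}$. A **target** is a node $v$ with $a_v\le\delta$ that is either an input or a gate with $b_v>\delta$. Let $T$ be the union of the sets $A_v$ over all targets.

The set $T$ contains every $A_v$ with $a_v\le\delta$. Indeed, if such a node is not a target, it is a gate with $b_v\le\delta$. All its parents then have $a_u\le\delta$, and their sets cover $A_v$ by (A2). The claim follows by induction in topological order.

Define the **height** $\lambda(g)$ of a gate as follows. For each directed path from $g$ to a target gate, take the largest $b_{g'}$ over the gates $g'$ on the path, including both ends. Then $\lambda(g)$ is the minimum of this value over all such paths, or $\infty$ if there is none. A path may consist of a single gate. Thus $\lambda(g)>\delta$ always, and $\lambda(g)=b_g$ for a target gate.

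For $J\le j<4J$, **layer $j$** consists of the gates with $\theta_{j+1}<\lambda(g)\le\theta_j$. A layer may have very many gates, but the next lemma fits their sets $U_g$ into a few small sets.

**Lemma 3.** *For each layer $j$ there is a list of $Z_j$ sets, called containers, each of probability at most $2\theta_j$. Every gate $g$ of the layer has a container $B(g)\supseteq U_g$ in this list, and*

$$
\sum_j\theta_jZ_j\le18K/J .
$$

*Proof.* Every non-target gate $g$ of finite height has a child $g^+$ with $\lambda(g)=\max(b_g,\lambda(g^+))$. Fix one such child. The arrows $g\to g^+$ with both ends in layer $j$ make that layer a forest, directed toward its roots.

A root $g$ is either a target or has $\lambda(g^+)\le\theta_{j+1}$. In both cases $b_g=\lambda(g)>\theta_{j+1}$. Also $a_g\le\theta_{j+1}$, because $a_g\le\delta$ in the first case and $a_g\le b_{g^+}$ in the second. So the forest has at most $\chi(\theta_{j+1})$ trees.

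Give the arrow $g\to g^+$ length $c_g$. Since $b_g\le\bar\theta$ and $A_g\subseteq U_g\cap U_{g^+}$, we have

$$
p(U_g\setminus U_{g^+})\le b_g-a_g=c_g. \tag{A3}
$$

Walk around each tree, traversing every arrow twice. Group the visits into stretches according to the integer part of (distance walked)$/\theta_j$. A tree of total length $\ell$ gives at most $1+2\ell/\theta_j$ stretches.

The container of a stretch is the union of the sets $U_g$ over the gates it visits. These gates form a subtree of total length less than $\theta_j$. Let $g^*$ be the gate of this subtree nearest the root. Following the arrows to $g^*$ shows that each point of the container lies in $U_{g^*}$, or in $U_g\setminus U_{g^+}$ for some arrow of the subtree. By (A3), the container has probability at most $2\theta_j$.

Assign each gate to one stretch that visits it. We have

$$
\theta_jZ_j\le2\theta_{j+1}\chi(\theta_{j+1})+2\sum_{g\text{ in layer }j}c_g .
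$$

Summing over $j$ and using Lemma 2 finishes the proof. ∎

**Lemma 4.** *Let $J\le i<2J$ and $m=1/\theta_i$. For a Poisson sample of intensity $mp$, there is a message $Y$ that determines $N(A_v)$ for every target $v$ and satisfies*

$$
S(Y)\lesssim n+\chi(\theta_i)+\sum_{j\ge i}Z_j\,2^{3(i-j)/2}.
$$

*Proof.* Call a gate **inner** if $\lambda(g)\le\theta_i$. An **entry** is a node that is not an inner gate but is a target or a parent of an inner gate. Every entry has $a_v\le\theta_i$. An entry that is a gate has $b_v>\theta_i$, since otherwise it would be inner. Hence there are at most $n+\chi(\theta_i)$ entries.

Give each entry its own container $B(v)=A_v$, and call the containers of layers $j\ge i$ inner containers. Containers keep separate labels even if they are equal as sets. A **slot** $(B,k)$ is a name for the $k$th sample point that lies in the container $B$. One point may have many slots.

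*The message.* It has three parts:

1. the count $N(A_v)$ for each entry $v$;
2. the number $\max(N(B),1)$ for each inner container $B$;
3. the answers to the questions asked below.

*Decoding.* The receiver groups slots into classes that are known to name the same point. Each slot starts in its own class. For each entry or inner gate $v$, the receiver builds the list of slots of $B(v)$ whose points lie in $A_v$. For an entry, part 1 gives this list.

The inner gates are processed in topological order. At $g$, the receiver goes through the parents $u$ in a fixed order, and through the slots $\sigma$ in the list of $u$. The point named by $\sigma$ lies in $A_u\subseteq B(g)$. If the class of $\sigma$ already contains a slot of $B(g)$, nothing is asked. Otherwise the receiver asks for the rank $k$ of that point in $B(g)$, and merges the classes of $\sigma$ and $(B(g),k)$.

The receiver now knows which slots of $B(g)$ name points of each $A_u$. It can therefore evaluate $g$ on every sample point in $U_g$. By (A2) this gives the list of $g$. Every target is an entry or an inner gate, so the message determines the required counts.

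*Entropy of parts 1 and 2.* Each count in part 1 has mean at most 1, so its entropy is at most $\psi(1)$. For an inner container $B$ of layer $j$, put $z_B=mp(B)\le2\cdot2^{i-j}$. The variable $\max(N(B),1)-1$ has mean at most $z_B^2/2$, so its entropy is $\lesssim z_B^{3/2}$.

*Entropy of part 3.* Each question is determined by the preceding part of the message. A question about $B$ has at most $N(B)$ possible answers, and this number is known from part 2. Guessing each answer uniformly therefore defines a sub-probability distribution on answer lists. By Gibbs' inequality, the entropy of part 3 given parts 1 and 2 is at most $\mathbb E\sum_{\rm questions}\ln N(B)$.

Merges never involve slots of different sample points. So the sequence of containers asked about for a given point depends only on its value $x$. Call this sequence $Q(x)$. By (A1) and $\mathbb E\ln(1+N(B))\le z_B$,

$$
\mathbb E\sum_{\rm questions}\ln N(B)\le m\sum_xp(x)\sum_{B\in Q(x)}z_B, \tag{A4}
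$$

where repeats in $Q(x)$ are counted.

A container in $Q(x)$ contains $x$, so first occurrences contribute at most $\sum_Bz_B^2\lesssim\sum_Bz_B^{3/2}$ to (A4).

For repeats, note by induction that every slot that has been listed or given as an answer shares its class with a slot of an entry. A repeated question therefore merges two different classes that both contain entry slots of the same point. So the number of repeats in $Q(x)$ is at most the number of entries $v$ with $x\in A_v$. Since $z_B\le2$, repeats contribute at most

$$
2m\sum_{\text{entries }v}a_v\le2\,(n+\chi(\theta_i)).
$$

Adding the three parts proves the lemma. ∎

**Proof of Theorem 1(a).** For $J\le i<2J$ and $m=1/\theta_i$, we have $\ln(1/(m\delta))-1\ge J$. Combine Lemmas 1 and 4 and divide by $m$ to get

$$
J\,p(T)\lesssim n\theta_i+\theta_i\chi(\theta_i)+\sum_{j\ge i}\theta_jZ_j\,2^{(i-j)/2}.
$$

Sum over the $J$ values of $i$. For fixed $j$ the factors $2^{(i-j)/2}$ have bounded sum, so Lemmas 2 and 3 give

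$$
J^2\,p(T)\lesssim n2^{-J}+K/J .
$$

The union in (a) is contained in $T$. ∎

A gate can have a tiny set $E_g$ even when no parent has a rare value, for instance when two parents almost always agree. Part (b) therefore needs a second message.

**Proof of Theorem 1(b).** Put $\eta=2^{-4J}$. Let $T_0$ be the union in part (a), and define $\nu(B)=p(B\setminus T_0)$. Call a gate **light** if $e_g\le\eta^2$ and **heavy** otherwise. By Eq. (3) there are at most $2K\eta^{-2}$ heavy gates.

Let $\Gamma$ be a non-principal cell of a light gate with $\nu(\Gamma)>0$. Then $p(\Gamma)\le\eta^2$. Also $p(\bar\Gamma)>\eta$, since otherwise $\bar\Gamma=A_g\subseteq T_0$. The sum in Eq. (3) now gives

$$
\sum_{g\text{ light}}\nu(E_g)\le\frac{K}{\ln(1/\eta)}\le\frac KJ. \tag{A5}
$$

Take a Poisson sample of intensity $m\nu$ with $\eta^{-3}\le m\le\eta^{-4}$. The **count** of a node is the number of sample points at which it equals 1. The message contains the sample size, the counts of the inputs and heavy gates, and an integer $W_g$ for each light gate, defined below. We show, in topological order, that the receiver can find the count of each light gate and decide whether $N(E_g)>0$.

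Let $g$ be light. Call a parent **moving** if $g$ has two principal cells and the parent differs on them. Any other parent $u$ is constant outside $E_g$. Hence $A_u\subseteq E_g$ and $a_u\le\eta^2$, so $A_u\subseteq T_0$. At every sample point, $u$ therefore has the value it has on the principal cells.

If no parent is moving, all sample points lie in the single principal cell. Then $N(E_g)=0$, the count of $g$ is known, and we set $W_g=0$.

Otherwise, say that a moving parent *votes 1* when it has the value it takes on the principal cell with output 1. Let $t_u$ be the number of sample points at which $u$ votes 1. The receiver obtains $t_u$ from the count of $u$ and the sample size. A sample point lies in $E_g$ exactly when the votes are not unanimous. There are three cases.

- If $N(E_g)=0$, all the $t_u$ equal the count of $g$. Set $W_g=0$.
- If $N(E_g)=1$, the $t_u$ take two consecutive values. They reveal every vote at the exceptional point, and so the output there. The count of $g$ is $\min_ut_u$ plus this output. Set $W_g=0$.
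- If $N(E_g)\ge2$, the count of $g$ differs from $\min_ut_u$ by at most $N(E_g)$. Let $W_g\ge1$ be the position of this difference in the sequence $0,1,-1,2,-2,\dots$.

The receiver can tell the cases apart from $W_g$ and the $t_u$, and it recovers the count in each.

In the third case $W_g\le2N(E_g)+1$. So in all cases $W_g\le3N(E_g)(N(E_g)-1)$, and $\mathbb E\,W_g\le3m^2\nu(E_g)^2$.

Apply Lemma 1 to the sets $E_g$ with $e_g\le\eta^5=2^{-20J}$, and let $\gamma$ be the $\nu$-measure of their union. Since $\ln(1/(m\eta^5))-1\ge J$,

$$
J\gamma\le(1+n+2K\eta^{-2})\frac{\psi(m)}m+\sum_{g\text{ light}}\frac{\psi\big(3m^2\nu(E_g)^2\big)}m .
$$

Integrate against $dm/m$ over $[\eta^{-3},\eta^{-4}]$. The left side gives at least $J^2\gamma$. The first term on the right gives

$$
\lesssim(n+K\eta^{-2})J\eta^3\lesssim n2^{-J}+K/J .
$$

The term of a light gate gives at most

$$
\nu(E_g)\int_0^\infty\frac{\psi(3z^2)}{z^2}\,dz\lesssim\nu(E_g),
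$$

where the integral converges by the two bounds on $\psi$. With (A5) we obtain $J^2\gamma\lesssim n2^{-J}+K/J$. The probability in (b) is at most $\gamma+p(T_0)$, and part (a) bounds $p(T_0)$. ∎

## Appendix B: Proof of Theorem 3

For a string $w$ of length $t$, let $y_w$ indicate that $x$ begins with $w$, and put $z_{w,i}=y_wx_i$ for $i>t$. For the empty string, $z_{w,i}$ is the input $x_i$. For $t<n$, compute

$$
y_{w1}=z_{w,t+1},\qquad y_{w0}=y_w\wedge\neg z_{w,t+1},\qquad z_{wb,i}=y_{wb}\wedge z_{w,i},
$$

where $b\in\{0,1\}$ and $i>t+1$. At $t=0$ the middle formula is just $y_0=\neg x_1$. This uses at most $2(n-t)$ AND gates for each $w$. The nodes $y_w$ with $|w|=n$ form the decoder.

For each output bit of $f$, join the $y_w$ with $|w|=n$ on which that bit is 1 by a tree of OR gates. If there are none, negate the OR of all of them. Append two NOT gates to make each output a leaf, and delete any gate that leads to no output.

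Let $\upsilon$ be the uniform input distribution. With the stated priors, $K_g$ and the mismatch cost of $g$ add up to $\sum_xp(x)\kappa_g(x)$, where

$$
\kappa_g(x)=\ln\frac{\upsilon\big(X_g=X_g(x)\big)}{\upsilon\big(X_{\mathrm{pa}(g)}=X_{\mathrm{pa}(g)}(x)\big)}\ \ge0 .
$$

So it suffices to bound $\sum_g\kappa_g(x)$ for every $x$. NOT gates contribute nothing.

Consider an AND gate belonging to a string $w$ of length $t$. Its parents depend on at most $t+2$ input bits, so $\kappa_g(x)\le(t+2)\ln2$. Its parents also take one fixed pair of values on all inputs that do not begin with $w$. For such an input we have $t\ge1$ and

$$
\kappa_g(x)\le-\ln(1-2^{-t})\le2^{1-t}.
$$

Exactly one of the $2^t$ strings of length $t$ begins $x$. The AND gates therefore contribute at most

$$
\sum_{t=0}^{n-1}2(n-t)\big[(t+2)\ln2+2\big]=\frac{\ln2}3\,n^3+O(n^2).
$$

The two parents of an OR gate are never both 1. If the gate outputs 0, then $\kappa_g(x)=0$. If it outputs 1 because of the parent $u$, then $\kappa_g(x)=\ln[\upsilon(X_g=1)/\upsilon(X_u=1)]$. These terms telescope along the path from $y_x$ to the root, so each of the $r$ trees contributes at most $n\ln2$. The decoder needs no OR gates. ∎

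## Appendix C: Proof of Corollary 4

The upper bound follows from Theorem 3, since $\mathcal L$ and $\mathcal M$ are non-negative.

For the lower bound we use Shannon's counting argument [2]. Put $s=\lfloor2^{\beta n/4}\rfloor$, and consider circuits with at most $s$ gates from $\mathcal G$. Absorb the free constants, copies and negations into the gates that read them. Each gate then draws on at most $n+s$ nodes. It is either a function of at most $(1-\beta)n$ of them, or a threshold function of them, or a possibly negated parity of some of them.

There are $2^{O(d^2)}$ threshold functions of $d$ bits [14]. So the logarithm of the number of functions computed by these circuits is

$$
O\Big(s\big[2^{(1-\beta)n}+(n+s)^2\big]\Big)=o(2^n).
$$

By Hoeffding's inequality, a uniformly random $f$ agrees with a fixed function on at least two thirds of the inputs with probability at most $e^{-2^n/18}$. For large $n$, all but a fraction $e^{-2^n/20}$ of the functions $f$ therefore have no such approximation by these circuits.

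Take such an $f$, and let a circuit with gates from $\mathcal G$ compute a function $f'$ that agrees with $f$ on at least three quarters of the inputs. Since $3/4-1/12=2/3$, we have $s_{1/12}(f',\upsilon)>s$. Theorem 2 with $\varepsilon=1/12$ gives $\beta^3n^3\lesssim K$ for large $n$. Finally, $\mathcal L^{\rm loss}=K-\mathcal L\ge K-n\ln2$. ∎
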